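\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1:}}

\title{Straggler Relaunch on Unrelated Nodes:\\ Constant-Factor Optimal Cost and Latency\\ for Heavy Tails and Bounded Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cost and latency analyses of straggler mitigation usually fix a policy and assume identically distributed execution times. We let every task have its own known distribution on every node, and compare with all adaptive policies that place, relaunch, replicate or code tasks. Copies are independent, and a node can share its capacity among them or pause them. Suppose that execution times are Pareto with arbitrary scales and bounded tail indices, and that the redundancy ratio is bounded. We show that an explicit linear program then determines the optimal cost vs.\ latency region up to constant factors, and we compute in polynomial time a policy that attains both coordinates up to constant factors. Other distributions are covered with a loss that is linear in one tail parameter. For exponential execution times, no bound on redundancy is needed. In particular, expected makespan for exponential jobs on unrelated preemptive machines has a constant-factor approximation, where the best ratio known to us for $k$ jobs was $O(\log\log k)$.
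\end{abstract}

\section{Introduction and Model}

\noindent\textbf{Motivation:}
A scheduler that cancels a straggler must decide where the fresh copy should run. Akta\c{s}, Peng and Soljanin \cite{aps} showed that under heavy tails a well-timed relaunch reduces both latency and cost, and they compared relaunch with replication and coding. Their analysis, like \cite{wjw,scale}, evaluates particular policies under iid execution times, so placement plays no role. They left open the case where execution time depends on the resources that a task gets, and the case of truncated tails. The obstacle they identified is that the resulting order statistics are intractable.

Once nodes differ, stragglers compete for the nodes that suit them, and the best move for one task depends on which others are unfinished. Optimal policies are known for a single task \cite{lsz}, and for exponential tasks on nodes that differ only by a speed factor \cite{wp}. Malewicz \cite{mal} introduced a discrete-time model with a separate success probability for each task and node. For $k$ independent tasks, Lin and Rajaraman \cite{lr} gave an $O(\log k)$-approximation of the optimal latency. Crutchfield et al.\ \cite{cdfks} improved it to $O(\log\log k)$, and carried their method over to exponential jobs on unrelated machines. Their policy runs $\log\log k$ phases, each of which may last as long as the optimum. Constant factors are known for the different problem of stochastic load balancing without relaunch, against the best fixed assignment \cite{gkns} or on related machines \cite{agios}.

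We avoid exact order statistics and determine the optimum over all adaptive policies up to explicit factors.

\head{System Model}
There are $m$ nodes, and the job consists of $J$ \emph{blocks}. Block $j$ is finished once $k_j$ of its copies have completed. At most $n_j\ge k_j$ of its copies may exist at any time. This covers the three mechanisms of \cite{aps}:
\begin{itemize}
\item $k_j=n_j=1$ is a task that can only be relaunched.
\item $k_j=1$, $n_j=c+1$ is a task that may also have $c$ replicas.
\item $k_j>1$ is a group of tasks protected by a long MDS code, each copy being a different coded task.
\end{itemize}
The number of tasks is $k=\sum_j k_j$, and the \emph{redundancy ratio} is $r=\max_j n_j/k_j$.

A copy of block $j$ on node $i$ needs a random amount of work $X_{ij}$, drawn independently for every copy from a known distribution. A node supplies at most one unit of work per unit time. The policy divides this capacity among the copies on the node, and may pause some of them. Execution time thus depends on both the node and its load. A copy cannot change nodes, and cancelling it destroys its work. A policy observes completions and may be adaptive and randomized. It makes finitely many launches in finite time.

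The \emph{latency} $T$ is the time at which all blocks are finished. The \emph{cost} $C$ charges a price $w_{ij}\ge0$ for each unit of work that node $i$ does on block $j$. With unit prices and no sharing, this is the cost with task cancellation of \cite{aps}.

For each pair $(i,j)$, fix a timeout $\Delta_{ij}>0$ and put
\[
s_{ij}=\Delta_{ij}/\Pr\{X_{ij}\le\Delta_{ij}\}.
\]
This is the usual measure of the work per success under restarts \cite{lsz}. Pairs in which the node cannot run the block are omitted, and every block has at least one pair. Let $L=\ln(7k)$. We measure tail heaviness by a number $\beta$ such that, for all pairs,
\begin{equation}\label{eq:tail}
\Pr\{X_{ij}>t\}\ \ge\ e^{-\beta t/s_{ij}}\qquad\text{whenever }\beta t/s_{ij}<L .
\end{equation}
The following values are valid for a single pair. For a cluster, take the largest.
\begin{center}
\begin{tabular}{lll}
\hline
Distribution & Timeout $\Delta$ & $\beta$\\ \hline
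$Pareto(\lambda,\alpha)$ & $\lambda(1+\alpha)^{1/\alpha}$ & $1+\alpha$\\
$Pareto(\lambda,\alpha)$, $\alpha\ge1$, conditioned on $X\le b$, where $b\ge\lambda L$ & $2\lambda$ & $4(1+\alpha)$\\
Shifted exponential, shift $D\ge0$ and rate $\mu$ & $D+1/\mu$ & $2(1+D\mu)$\\
Any law with $\sigma=\inf_t t/\Pr\{X\le t\}\in(0,\infty)$ & any with $s\le2\sigma$ & $2(1+L)$\\ \hline
\end{tabular}
\end{center}
In the first row, $s\le e\lambda(1+\alpha)/\alpha$ and $\ln(t/\lambda)\le t/(e\lambda)$. In the second, $s\le4\lambda$, only $t\le b/2$ matters, and $\Pr\{X>t\}\ge\frac12(\lambda/t)^\alpha$ for $\lambda\le t\le b/2$. In the third, $s\le2(D+1/\mu)$. In the fourth, use $\Pr\{X\le t\}\le2t/s$ and $1-e^{-x}\ge x/(1+x)$.

\head{Summary of Results}
Given a budget $B$ that some policy meets in expectation, we compute a policy with expected cost $O(\beta)B$. Its expected latency is within a factor $O(\beta r)$ of that of every policy meeting the budget (Corollary~\ref{cor:main}). Both factors are constant for Pareto times with bounded tail indices and bounded $r$. They do not depend on $k$, $m$, the prices or the scales $\lambda_{ij}$. For exponential times, both factors are absolute constants for every $r$. Our constants are large, and we have not tried to optimize them.

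The proof has two parts. Thm.~\ref{thm:lower} turns any adaptive policy into a solution of a small linear program. Thms.~\ref{thm:relaunch} and \ref{thm:exp} turn any solution back into a policy, in which each block follows its own timetable with no barriers between its later phases. The main difficulty is that one straggler can crowd out others, which then become correlated stragglers elsewhere. Lemma~\ref{lem:cover} bounds these cascades for arbitrary patterns of overlap.

We borrow the use of accumulated hazard and doubling targets from \cite{cdfks}. The doubly exponential scales follow Talagrand's generic chaining \cite{tal}. Overflow through levels appears in multilevel hashing \cite{bk}, and the proof of Lemma~\ref{lem:cover} is related to witness-tree arguments \cite{voc}.

\head{Notation}
$O(\cdot)$ hides only absolute constants. Put $Q_0=1$ and, for $h\ge1$,
\[
Q_h=8^{2^h},\qquad N_h=Q_h^3 .
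\]
Let $K$ be the least $h\ge1$ with $Q_h\ge J$. Let $b_j$ be the least $h\ge1$ with $2^h\ge k_j$, so that $2^{b_j}\le2k_j$. The \emph{levels} of block $j$ are $h=0$ and $b_j\le h<K$. Their \emph{targets} are $a_{j0}=k_j$ and $a_{jh}=2^h$.

\section{Latency and Cost Analysis}

The program $\LP(\bar T,\bar C)$ has nonnegative variables $u_{ijh}$, $d_{jh}$ and $z_{jh}$ for the levels $h$ of each block $j$, with $z_{j0}=0$. Its constraints, for all values of the free indices, are
\begin{gather}
\sum_i u_{ijh}/s_{ij}\ \ge\ a_{jh}(1-z_{jh}),\label{lp:target}\\
u_{ijh}\le d_{jh},\qquad \sum_i u_{ijh}\le n_jd_{jh},\qquad \sum_h d_{jh}\le\bar T,\label{lp:time}\\
\sum_j u_{ijh}\le Q_h\bar T,\qquad \sum_j z_{jh}\le4Q_h,\label{lp:load}\\
\sum_{i,j,h}w_{ij}u_{ijh}/Q_h\le\bar C.\label{lp:cost}
\end{gather}
Level $h$ is a plan for a block that has been unlucky for about $2^h$ tries. The block spends time $d_{jh}$ there and books work $u_{ijh}$ on node $i$. Few blocks get that far, so each node may be overbooked by a factor $Q_h$. The variable $z_{jh}$ lets a limited number of blocks have no plan at that level.

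\begin{theorem}\label{thm:lower}
Under \eqref{eq:tail}, every policy with finite expected latency and cost makes $\LP(36\beta E[T],\,36\beta E[C])$ feasible.
\end{theorem}

\begin{proof}
Put $\rho_{ij}=\beta/s_{ij}$, $T_0=6E[T]$ and $C_0=6E[C]$.

\emph{Marks.} Write the work requirement of each copy as the $(1-e^{-\eta})$-quantile of its distribution, with an independent $\eta\sim Exp(1)$. By \eqref{eq:tail}, the requirement is at least $\min\{\eta,L\}/\rho_{ij}$. The \emph{mass} of a copy is $\rho_{ij}$ times the work it has received. We \emph{mark} the copy when its mass reaches $\eta$. Block $j$ is \emph{open} until $k_j$ of its copies are marked.

Stop the run at the first of three moments: at time $T_0$, when the cost is about to exceed $C_0$, or when an unmarked copy of an open block reaches mass $L$. Before the stop, a copy of an open block can complete only if it is marked.

Consider the third rule. For the $x$th copy launched, let $F_x$ be the event that it would trigger this rule if its own $\eta$ were infinite. This event is independent of that $\eta$. The copy actually triggers the rule only on $F_x\cap\{\eta\ge L\}$. On $F_x\cap\{\eta<L\}$ it is marked while its block is open, and there are at most $k$ such marks in a run. Hence $(1-e^{-L})\sum_x\Pr\{F_x\}\le k$, and the third rule is triggered with probability at most $k/(e^L-1)\le1/6$.

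Let $S$ be the event that no block is open at the stop. Applying Markov's inequality to $T$ and $C$, we get $\Pr\{S\}\ge1/2$.

\emph{Clocks.} Let $M_j(t)$ be the total mass given by time $t$ to unmarked copies of block $j$ while it is open. By memorylessness, we can generate the stopped run from independent unit-rate Poisson processes $\Pi_1,\dots,\Pi_J$ and independent auxiliary randomness. Block $j$ gets a mark whenever $M_j$ reaches a point of $\Pi_j$. The auxiliary randomness picks the marked copy, with probability proportional to the current growth rates of the masses. It also supplies the policy's coins and the remaining variables of blocks that are no longer open.

\emph{Level $0$.} Let $U_{ij0}$ be the work of node $i$ that contributes to $M_j$ before the stop. The expected final value of $M_j$ equals the expected number of marks counted by this clock, which is at least $k_j/2$. So
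\[
u_{ij0}=2\beta E[U_{ij0}],\qquad d_{j0}=2\beta T_0
\]
satisfy \eqref{lp:target}. They also satisfy the first two constraints of \eqref{lp:time}. Moreover, $\sum_ju_{ij0}\le2\beta T_0$ and $\sum_{i,j}w_{ij}u_{ij0}\le2\beta C_0$.

\emph{Higher levels.} Let $\xi_j$ be the first point of $\Pi_j$. Let \emph{run $j$} be the stopped run obtained by deleting all points of $\Pi_j$. It is independent of $\xi_j$, and it agrees with the true run until $M_j$ reaches $\xi_j$.

In run $j$, let $D_{jh}$ be the time during which $2^h\le M_j<2^{h+1}$, and let $U_{ijh}$ be the work of node $i$ on block $j$ during that time. Let $p_{jh}$ be the probability that $M_j$ reaches $2^{h+1}$ in run $j$. Set
\[
u_{ijh}=4\beta E[U_{ijh}],\qquad d_{jh}=4\beta E[D_{jh}],\qquad z_{jh}=\mathbf 1(p_{jh}<1/4).
\]
Then $\sum_iu_{ijh}/s_{ij}\ge4p_{jh}2^h$, which gives \eqref{lp:target}. In every outcome, $U_{ijh}\le D_{jh}$, $\sum_iU_{ijh}\le n_jD_{jh}$ and $\sum_{h\ge1}D_{jh}\le T_0$. Thus \eqref{lp:time} holds with $\bar T=6\beta T_0$.

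The event $B_{jh}=\{\xi_j>2^{h+1}\}$ has probability $q=e^{-2^{h+1}}\ge1/Q_h$ and is independent of run $j$. On this event, the work $U_{ijh}$ is also done in the true run, and different pairs $(j,h)$ account for disjoint work. Therefore
\[
\sum_jE[U_{ijh}]\le Q_hT_0,\qquad \sum_{h\ge1}\sum_{i,j}w_{ij}E[U_{ijh}]/Q_h\le C_0 .
\]
This gives the first part of \eqref{lp:load}, and \eqref{lp:cost} with $\bar C=6\beta C_0$.

It remains to count the blocks with $z_{jh}=1$. On $S\cap B_{jh}$, block $j$ gets a mark, so $M_j$ reaches $2^{h+1}$ in run $j$. Hence $\Pr\{S\cap B_{jh}\}\le qp_{jh}$. If $z_{jh}=1$, it follows that $\mathrm{Cov}(\mathbf 1_S,\mathbf 1_{B_{jh}})\le-q/4$. For fixed $h$ the events $B_{jh}$ are independent, so Bessel's inequality gives
\[
\frac{q}{16}\sum_jz_{jh}\ \le\ \sum_j\frac{\mathrm{Cov}(\mathbf 1_S,\mathbf 1_{B_{jh}})^2}{q(1-q)}\ \le\ \mathrm{Var}(\mathbf 1_S)\ \le\ \frac14 .
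\]
Thus $\sum_jz_{jh}\le4Q_h$.
\end{proof}

\section{Straggler Relaunch}

We now go from the program to a policy. Fix a solution of $\LP(\bar T,\bar C)$. Let the \emph{exit level} $e_j$ be the least $h\ge b_j$ such that $h\ge K$ or $z_{jh}>1/2$. Block $j$ \emph{uses} level $0$ and the levels $b_j\le h<e_j$. At each used level,
\begin{equation}\label{eq:half}
\sum_iu_{ijh}/s_{ij}\ge a_{jh}/2 .
\end{equation}
By \eqref{lp:load} and the choice of $K$, at most $8Q_h$ blocks have exit level $h$.

A \emph{round} takes every block through its used levels in order, on a timetable fixed in advance. All copies of a block are cancelled when it finishes. Let $h_j$ be the level during which block $j$ finishes, and put $h_j=e_j$ if it does not finish. We will prove that
\begin{equation}\label{eq:reach}
\Pr\{h_j\ge h\}\le1/N_h\qquad(b_j\le h\le e_j).
\end{equation}
Given \eqref{eq:reach}, a round leaves some block unfinished with probability at most $\sum_{h\ge1}8Q_h/N_h<1/2$. In that case we repeat it for the unfinished blocks, discarding their partial results. The same analysis applies to any subset of the blocks. Expected latency and cost are therefore at most twice our bounds for one round.

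\head{Cascades of stragglers}
In the next lemma, $R_{jh}$ stands for the service that block $j$ has booked at level $h$, and $\Omega_j$ for the service it consumes. Booked service may go to other blocks, but it is mostly not wasted. We write $|\cdot|$ for measure.

\begin{lemma}\label{lem:cover}
For each $j$, fix integers $1\le b_j\le e_j$ and sets $R_{jh}$, $b_j\le h<e_j$, in a common measure space, with $128\cdot2^h\le|R_{jh}|<\infty$. Put $R_{jh}=\emptyset$ for all other $h$. Suppose that, for each $h$, no point lies in more than $N_h$ of the sets $R_{jh}$. Let $Y_j\ge0$ be independent random variables with
\begin{equation}\label{eq:moment}
E\bigl[e^{2Y_j}\mathbf 1(Y_j>0)\bigr]\le N_{b_j}^{-3}.
\end{equation}
Let $h_j\in\{0\}\cup\{b_j,\dots,e_j\}$ and the sets $\Omega_j$ be random, with arbitrary dependence on each other and on the $Y_j$. Suppose that in every outcome:
\begin{enumerate}
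\item[(a)] $|\Omega_j|\le Y_j$, and $h_j>0$ implies $Y_j>0$;
\item[(b)] $\Omega_j\subseteq\bigcup_{h\le h_j}R_{jh}$;
\item[(c)] for $h<h_j$, at least three quarters of $R_{jh}$ is covered by $\bigcup_{j'}\Omega_{j'}$.
\end{enumerate}
Then \eqref{eq:reach} holds.
\end{lemma}

\begin{proof}
For $h=b_j$, use (a) and \eqref{eq:moment}. Now fix $j_0$ and $h$ with $b_{j_0}<h\le e_{j_0}$, and put $U_0=R_{j_0,h-1}$. We construct a random variable $Z\ge0$ with $E[Z]\le1$ such that
\begin{equation}\label{eq:Z}
h_{j_0}\ge h\quad\Longrightarrow\quad Z\ge e^{|U_0|/4}.
\end{equation}
Markov's inequality then gives $\Pr\{h_{j_0}\ge h\}\le e^{-16\cdot2^h}\le1/N_h$.

\emph{Definition of $Z$.} Let $S_{jg}=\bigcup_{g'\le g}R_{jg'}$. For fixed $g$, each point lies in at most $2N_g$ of these sets. For a set $U$ of finite positive measure, define
\[
q_U(j,g)=\frac{|U\cap S_{jg}|}{2^{g+1}N_g\,|U|}\qquad(b_j\le g\le e_j).
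\]
Then $\sum_{j,g}q_U(j,g)\le\sum_{g\ge1}2^{-g}\le1$.

A \emph{trace} is a sequence $(j_1,g_1),\dots,(j_t,g_t)$ of such pairs with $j_1,\dots,j_t$ distinct. It determines sets $U_x=U_{x-1}\cup R_{j_x,g_x-1}$, and its \emph{weight} is $\prod_xq_{U_{x-1}}(j_x,g_x)$. Weights are deterministic, and those of a given length sum to at most $1$. Set
\[
Z=\sum_{\text{nonempty traces}}\text{weight}\cdot\prod_{x=1}^t\Bigl(N_{b_{j_x}}^2\,e^{2Y_{j_x}}\,\mathbf 1(Y_{j_x}>0)\Bigr).
\]
The factors in each product are independent, and each has mean at most $1/2$. So $E[Z]\le\sum_{t\ge1}2^{-t}=1$.

\emph{A tree of traces.} Fix an outcome with $h_{j_0}\ge h$, and grow a tree from the empty trace. Consider a trace with block set $A=\{j_1,\dots,j_t\}$ and last set $U=U_t$. Make it a leaf if
\begin{equation}\label{eq:leaf}
\sum_{j\in A}Y_j\ge|U|/4 .
\end{equation}
Otherwise, give it one child for each $j\notin A$ with $h_j>0$, by appending $(j,g)$. Here $g$ is the least level with $b_j\le g<h_j$ and $|R_{jg}\cap U|\ge|R_{jg}|/2$. If there is no such level, take $g=h_j$.

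Let $\delta_j=|R_{j,g-1}\setminus U|$ be the measure added by this child. If $g=b_j$, then $\delta_j=0$. If $g>b_j$, the choice of $g$ gives
\[
\delta_j\ge|R_{j,g-1}|/2\ge32\cdot2^g .
\]
In that case, by (c), the uncovered part of $R_{j,g-1}$ has measure at most $\delta_j/2$. Condition (c) also applies to $U_0$. By induction, at least half of $U$ is covered at every vertex of the tree. At a vertex that is not a leaf, (a) therefore gives
\begin{equation}\label{eq:others}
\sum_{j\notin A}|\Omega_j\cap U|\ge|U|/4 .
\end{equation}
Blocks with $h_j=0$ contribute nothing to this sum, by (b).

\emph{Edge values.} Give the edge that appends $(j,g)$ the value
\[
v_j=q_U(j,g)\,N_{b_j}^2\,e^{Y_j}\,e^{\delta_j/4}.
\]
We bound it with two inequalities.

First, $N_{b_j}^2e^{\delta_j/4}\ge2^{g+3}N_g$. For $g=b_j$, this holds because $N_g\ge2^{g+3}$. For $g>b_j$, it follows from $e^{\delta_j/4}\ge e^{8\cdot2^g}$, $N_g\le e^{7\cdot2^g}$, $2^{g+1}\le e^{2^g}$ and $N_{b_j}^2\ge4$.

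Second, $e^{Y_j}|U\cap S_{jg}|\ge|\Omega_j\cap U|$. For $g=h_j$, this follows from (b). For $g<h_j$, we have $|U\cap S_{jg}|\ge|R_{jg}|/2\ge1$ and $e^{Y_j}\ge Y_j\ge|\Omega_j|$.

Together they give $v_j\ge4|\Omega_j\cap U|/|U|$. By \eqref{eq:others}, the values on the edges leaving any non-leaf vertex sum to at least $1$. The tree is finite, since a trace never repeats a block. So the products of the values along root-to-leaf paths also sum to at least $1$.

For one leaf, this product is
\[
\text{weight}\cdot e^{(|U|-|U_0|)/4}\prod_{j\in A}N_{b_j}^2e^{Y_j}\ \le\ e^{-|U_0|/4}\cdot\text{weight}\cdot\prod_{j\in A}N_{b_j}^2e^{2Y_j},
\]
by \eqref{eq:leaf}. The root is not a leaf, and every $j\in A$ has $Y_j>0$ by (a). Summing over the leaves proves \eqref{eq:Z}.
\end{proof}

Since $2^{b_j}\le2k_j$, condition \eqref{eq:moment} holds whenever its left side is at most $2^{-54k_j}$.

\head{Relaunch under general distributions}
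A Pareto copy cannot complete before it has received a minimum amount of work. A policy that abandons half-done copies could therefore waste the service that others have booked. We prevent this with an admission rule under which every admitted copy gets its full timeout promptly.

\begin{theorem}\label{thm:relaunch}
From a solution of $\LP(\bar T,\bar C)$, one can compute in polynomial time a policy with $E[T]=O(r\bar T)$ and $E[C]=O(\bar C)$. It keeps at most $k_j$ copies of block $j$ at a time, so it never replicates an uncoded task.
\end{theorem}

\begin{proof}
\emph{Step 1: rounding.} We use the rounding theorem of Shmoys and Tardos \cite{st}. It takes a fractional assignment of items to nodes, with node-dependent sizes and costs, and returns in polynomial time an integral assignment within its support. Total cost does not increase. The load of each node increases by at most the largest size in the support on that node.

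Consider a used level $h$ of block $j$. Call node $i$ \emph{fast} if $s_{ij}\le4n_jd_{jh}/a_{jh}$. By \eqref{lp:time}, the other nodes contribute at most $a_{jh}/4$ to \eqref{eq:half}. So there are numbers $0\le x_{ijh}\le4u_{ijh}/s_{ij}$, supported on fast nodes, with $\sum_ix_{ijh}=a_{jh}$.

Lay these numbers end to end on $[0,a_{jh}]$ and cut at the integers. This produces $a_{jh}$ fractionally assigned items, which we call \emph{units}. Node $i$ meets at most $x_{ijh}+2$ of them. For each $h$ separately, round all level-$h$ units, with sizes $s_{ij}$ and costs $w_{ij}s_{ij}$. Let $y_{ijh}$ be the number of units of block $j$ placed on node $i$. Since $a_{jh}\ge k_j$, every fast node has $s_{ij}\le4rd_{jh}$. Hence
\begin{gather}
y_{ijh}s_{ij}\le12rd_{jh},\qquad \sum_iy_{ijh}s_{ij}\le4rk_jd_{jh},\label{eq:blockload}\\
\sum_jy_{ijh}s_{ij}\le8rQ_h\bar T,\qquad \sum_{i,j}w_{ij}y_{ijh}s_{ij}\le4\sum_{i,j}w_{ij}u_{ijh}.\label{eq:nodeload}
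\end{gather}

\emph{Step 2: bursts and level $0$.} A \emph{burst} of block $j$ on node $i$ launches a copy and relaunches it each time it has received work $\Delta_{ij}$. The burst ends at the first completion, or after $\lceil46/\Pr\{X_{ij}\le\Delta_{ij}\}\rceil$ attempts. It uses work at most $47s_{ij}$ and fails with probability at most $\epsilon=e^{-46}$.

A level-$0$ unit consists of two consecutive bursts, for which we reserve time $94s_{ij}$. Schedule these units greedily, with at most one active unit per node and at most $k_j$ per block. Until a given unit ends, either its node is occupied or its block has $k_j$ active units. This is Graham's argument \cite{gra}. With \eqref{eq:blockload} and \eqref{eq:nodeload}, it shows that level $0$ takes time $O(r\bar T)$. Restart the clock when it ends.

\emph{Step 3: timetable for the higher levels.} Let $\ell_{ij}$ be the least integer power of two with $\ell_{ij}\ge8\cdot47s_{ij}$. A \emph{slot} is a dyadic time interval $[x\ell,(x+1)\ell)$, with $x$ an integer and $\ell$ a power of two. Each unit of block $j$ on node $i$ will get a \emph{window} of $128$ consecutive slots of length $\ell_{ij}$.

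By \eqref{eq:nodeload}, there is a power of two $P=O(r\bar T)$ such that the level-$h$ windows on any node have total length at most $Q_hP$, for every $h\ge1$. Put $P_h=P/4^h$. We restrict the start times of the level-$h$ windows on each node as follows.
\begin{itemize}
\item There are at most $4^hQ_h$ windows of length at least $P_h$. Each may start at any multiple of its slot length.
\item Lay the shorter windows end to end from $0$, in decreasing order of length. Each may start at its position in this layout plus any integer multiple of $P_h$. All lengths are powers of two, so these starts are aligned with the slots. The layout covers each residue modulo $P_h$ at most $4^hQ_h$ times.
\end{itemize}
For any choice of allowed starts, each instant on each node lies in at most $2\cdot4^hQ_h\le N_h$ level-$h$ windows.

Give each unit an \emph{active period} of length $P_h+130\ell_{ij}$. Wherever the period is placed, it contains an allowed window followed by one more slot. Each block goes through its levels in order, without waiting for other blocks. Within a level, it schedules its $2^h$ active periods greedily, with at most $k_j$ at a time and at most one per node. By the argument of Step 2 and \eqref{eq:blockload}, level $h$ takes time at most
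\[
2\cdot2^hP_h+O(rd_{jh})=2P/2^h+O(rd_{jh}).
\]
Summing over $h$ with \eqref{lp:time}, the round takes time $O(r\bar T)$.

\emph{Step 4: admission.} At the end of each slot $I$ of each of its windows, an unfinished block requests a \emph{ticket} for $I$ from that node. The node grants it if the slots contained in $I$ that it has already ticketed, including $I$ itself, cover less than three quarters of $I$. Simultaneous requests are handled one at a time, shorter slots first. In particular, a node tickets each slot at most once.

A ticket starts one burst, whose work is at most $|I|/8$. The node always serves the outstanding burst with the shortest slot, and pauses the others. We claim that every burst ends within time $|I|$ of its grant.

For a dyadic interval $I$, let $f(I)$ be the total length of the ticketed slots contained in $I$. Let $c(I)$ be the length of their union. Then $f(I)\le4c(I)$, by induction on the length of $I$. Indeed, if $I$ is not ticketed, both quantities add over its two halves. If it is ticketed, then $f(I)\le4\cdot\frac34|I|+|I|=4c(I)$.

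Now prove the claim by induction on the grant time. Take a ticket granted at time $t$ for a slot of length $\ell$. Only bursts with slot length at most $\ell$ can delay it. Those granted before $t$ have ended by $t$, by induction and dyadic alignment. Those granted at $t$ have total slot length less than $2\ell$. Those granted in $(t,t+\ell)$ have total slot length at most $f([t,t+\ell))\le4\ell$. All this work amounts to at most $6\ell/8<\ell$, which proves the claim.

It follows that each active unit has at most one outstanding burst, and that this burst ends within the active period. So block $j$ never has more than $k_j$ copies.

\emph{Step 5: applying Lemma~\ref{lem:cover}.} Use triples (node, time, height), with counting measure on nodes and Lebesgue measure on the other coordinates. To a slot $I$ on node $i$, attach the box $\{i\}\times I\times(0,1/|I|]$, of measure $1$. Let $R_{jh}$ be the union of the boxes of the level-$h$ slots of block $j$. These boxes are disjoint, so $|R_{jh}|=128\cdot2^h$. Step 3 gives the overlap bound.

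Let $\Omega_j$ be the union of the boxes for which block $j$ got tickets. Condition (b) is immediate. For (c), suppose $h<h_j$. Then block $j$ made a request for each of its level-$h$ slots. A granted slot has its whole box covered. A refused slot $I$ is at least three quarters covered by ticketed slots inside $I$, whose boxes are at least as tall as that of $I$.

For (a), number the bursts of block $j$ in the order in which they start, including those of level $0$. Generate their outcomes from independent uniform variables $V_{j1},V_{j2},\dots$ on $[0,1]$. The $x$th burst fails when $V_{jx}$ is below its failure probability. Call index $x$ \emph{bad} if $V_{jx}<\epsilon$, and \emph{good} otherwise. A good burst that runs to its end yields a completion.

Let $\nu_j$ be the $2k_j$-th good index. Put $Y_j=\nu_j$ if more than $k_j$ of the first $2k_j$ indices are bad, and $Y_j=0$ otherwise. These variables are independent across blocks. If $h_j>0$, fewer than $k_j$ of the $2k_j$ level-$0$ bursts succeeded, so $Y_j=\nu_j>0$. Whenever a ticket is granted to block $j$, fewer than $k_j$ of its good bursts have ended and fewer than $k_j$ of its bursts are outstanding. So it gets at most $\nu_j$ tickets, and it gets none if $h_j=0$. Hence $|\Omega_j|\le Y_j$.

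Finally, if $Y_j>0$, the number $x$ of bad indices before $\nu_j$ exceeds $k_j$, and $Y_j=x+2k_j\le3x$. Each such value of $x$ has probability at most $\binom{x+2k_j-1}{x}\epsilon^x\le(8\epsilon)^x$. Since $8e^6\epsilon<2^{-54}$,
\[
E\bigl[e^{2Y_j}\mathbf 1(Y_j>0)\bigr]\le\sum_{x>k_j}(8e^6\epsilon)^x\le2^{-54k_j}.
\]
Lemma~\ref{lem:cover} now gives \eqref{eq:reach}.

\emph{Step 6: cost.} A unit on node $i$ costs $O(w_{ij}s_{ij})$. At a level $h\ge1$, this is paid only if $h_j\ge h$, which has probability at most $1/N_h\le1/Q_h$. By \eqref{eq:nodeload} and \eqref{lp:cost}, a round has expected cost $O(\bar C)$.

The timetable has polynomially many slots, and all the steps take polynomial time.
\end{proof}

\head{Unrestricted redundancy under exponential times}
The factor $r$ arose because we kept only $k_j$ copies at a time, which limits the service spent on copies that turn out to be unnecessary. With exponential times, all service contributes to the chance of completion at once, and this precaution can be dropped.

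\begin{theorem}\label{thm:exp}
Suppose $X_{ij}\sim Exp(\mu_{ij})$ for all pairs. For arbitrary $n_j$, a solution of $\LP(\bar T,\bar C)$ yields in polynomial time a policy with $E[T]=O(\bar T)$ and $E[C]=O(\bar C)$.
\end{theorem}

\begin{proof}
Note that $\mu_{ij}\ge1/s_{ij}$. Cancelling a copy loses nothing, so we keep only the copies being served, and replace a completed copy at once if its block is unfinished. Block $j$ then finishes when its work, weighted by the rates $\mu_{ij}$, reaches a threshold $\Gamma_j$. The thresholds are independent, and $\Gamma_j$ is a sum of $k_j$ independent $Exp(1)$ variables.

We use the integrality of bipartite $b$-matching polytopes \cite{sch}. If a matrix with entries in $[0,1]$ obeys integer upper bounds on its row and column sums, it is a convex combination of $0/1$ matrices obeying the same bounds. Such a combination can be found in polynomial time.

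The matrix $(u_{ij0}/\bar T)$ has entries in $[0,1]$, node sums at most $1$ and block sums at most $n_j$. At level $0$, run its $0/1$ components in their proportions, for a total time $77\bar T$. Every block finishes or receives weighted work at least $77k_j$. Restart the clock.

Put $\theta=2^{-K}\bar T$. For a used level $h\ge1$, let $d'_{jh}$ be the least multiple of $\theta$ that is at least $\max\{d_{jh},2^{-h}\bar T\}$. Then $\sum_{h\ge1}d'_{jh}\le3\bar T$. For fixed $h$, the matrix $(u_{ijh}/d'_{jh})$ has entries in $[0,1]$, block sums at most $n_j$, and node sums at most $2^hQ_h\le N_h$. Decompose it, and cycle through its components in their proportions with period $\theta$.

Block $j$ spends time $1024d'_{jh}$ at level $h$. During this time it \emph{requests} node $i$ whenever the current level-$h$ component has a $1$ at $(i,j)$. The total length of these requests is $1024u_{ijh}$. Each node serves, among the unfinished blocks requesting it, one with the largest $\mu_{ij}$. The round takes time $O(\bar T)$ and respects the limits $n_j$.

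Use one quarter of the measure from Step 5 above. Let $R_{jh}$ consist of the triples $(i,t,v)$ such that $0<v\le\mu_{ij}$ and the timetable has block $j$ requesting node $i$ at time $t$ during level $h$. By \eqref{eq:half}, $|R_{jh}|\ge128\cdot2^h$. The node sums give the overlap bound. Let $\Omega_j$ consist of the triples such that $0<v\le\mu_{ij}$ and node $i$ serves block $j$ at time $t$. Put $Y_j=\max\{\Gamma_j-77k_j,0\}/4$.

Conditions (a) and (b) hold by construction. Condition (c) holds because a node requested by an unfinished block serves a block whose rate is at least as large. Also,
\[
E\bigl[e^{2Y_j}\mathbf 1(Y_j>0)\bigr]\le E\bigl[e^{(\Gamma_j-77k_j)/2}\bigr]=(2e^{-38.5})^{k_j}\le2^{-54k_j}.
\]
So \eqref{eq:reach} holds. Level $h$ costs block $j$ at most $1024\sum_iw_{ij}u_{ijh}$. By \eqref{eq:reach} and \eqref{lp:cost}, a round has expected cost $O(\bar C)$.
\end{proof}

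\head{The optimal tradeoff}
Let $T^*(B)$ be the infimum of expected latency over all policies with expected cost at most $B$.

\begin{corollary}\label{cor:main}
Assume \eqref{eq:tail} and $T^*(B)<\infty$. One can compute in polynomial time a policy with
\[
E[T]=O(\beta r)\,T^*(B),\qquad E[C]=O(\beta)\,B .
\]
In particular:
\begin{enumerate}
\item[(i)] For $Pareto(\lambda_{ij},\alpha_{ij})$ times with $\alpha_{ij}\le\alpha$, the factors are $O((1+\alpha)r)$ and $O(1+\alpha)$. This remains true if each $\alpha_{ij}\ge1$ and each distribution is truncated at a point no smaller than $\lambda_{ij}\ln(7k)$.
\item[(ii)] For exponential times, both factors can be made $O(1)$ for every $r$.
\end{enumerate}
\end{corollary}

\begin{proof}
Minimize $\bar T$ subject to $\LP(\bar T,36\beta B)$, which is a linear program of polynomial size. By Thm.~\ref{thm:lower}, the minimum is at most $36\beta T^*(B)$. Apply Thm.~\ref{thm:relaunch} or Thm.~\ref{thm:exp}, with the table in Section 1.
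\end{proof}

Take $k_j=n_j=1$ and zero prices in part (ii). By memorylessness, relaunch is then equivalent to preemption with migration. We obtain the constant-factor approximation for exponential jobs on unrelated machines.

The program also yields growth rates that are hard to read from order statistics. The next example shows that all of its levels can matter at once.

\begin{corollary}
Take $k=Q_K$ tasks with $k_j=n_j=1$, and no cost budget. For each $0\le g<K$, partition the tasks into groups of size $Q_g$. Give each group a node that can run only its members, with $s_{ij}=2^{-g}$. If $\beta=O(1)$, the optimal expected latency is $\Theta(\log\log k)$.
\end{corollary}

\begin{proof}
Take zero prices. At level $h$, let each task book one unit of work on its node of tier $g=h$. This is feasible with $\bar T=K$.

Conversely, fix $1\le h\le K-2$ and sum \eqref{lp:target} over all tasks. The right side is at least $2^hk/2$. On the left, tiers $g\le h+1$ supply at most $2^{h+1}\sum_jd_{jh}$. By \eqref{lp:load}, the other tiers supply at most
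\[
\sum_{g\ge h+2}\frac{k}{Q_g}\,2^gQ_h\bar T\ \le\ \frac{5\cdot2^hk\bar T}{Q_h^3}.
\]
Divide by $2^hk$, sum over $h$ and use \eqref{lp:time}. This gives $3\bar T\ge(K-2)/2$. Since $K=\Theta(\log\log k)$, Thms.~\ref{thm:lower} and \ref{thm:relaunch} finish the proof.
\end{proof}

\section{Open Problems}

Our guarantee for general distributions depends on $\beta$ and $r$. For nearly deterministic execution times, $\beta$ can be of order $\log k$. We do not know whether a polynomial-time policy can be within absolute constants for all distributions and all redundancy limits. In particular, we do not improve the $O(\log\log k)$ ratio of \cite{cdfks} for the discrete-time model with unrestricted replication.

The policy of Thm.~\ref{thm:relaunch} pauses long copies to serve short ones, and paused copies are not charged. It would be useful to know whether a constant factor is possible on nodes that can only run or cancel a copy. We have also assumed known distributions and independent copies, which excludes slowdowns that persist on a node across relaunches. Finally, our constants are far too large for deployment. A natural next step is to find a small ratio for a simpler policy guided by the same program.

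\end{document}
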